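# On Scheduled Resetting Learning Integrators: Uniform Global Stability in Model-Free Feedback Optimization of Dynamic Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimization of the steady-state output of a nonlinear plant from measurements of that output alone. The persistently resetting learning integrators (PRLIs) of Abdelgalil and Poveda give uniform global asymptotic stability (UGAS) for static costs, but only semi-global practical stability for dynamic plants. We show that scheduling the reset period on the last output peak and the last two iterates restores UGAS, with an attractor arbitrarily close to the optimum. The result covers every detectable plant whose constant inputs yield globally asymptotically stable equilibria, and every continuous, globally asymptotically stable optimization scheme. No decay rate or growth condition is imposed. For globally Lipschitz, exponentially stable plants with polynomially growing costs, one fixed logarithmic schedule suffices. Without detectability, a variant converges globally to the exact optimum. Two examples show that no well-posed hybrid seeking controller can dispense with detectability, and that no countable family of such controllers covers all detectable plants.

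**Key words:** Hybrid systems, Extremum seeking, Detectability, Global stability.

## 1 Introduction

Engines, reactors and power converters are often operated by adjusting a set point until a measured performance index is as small as possible. When no model is available, extremum seeking (ES) does this by probing the plant and inferring a descent direction from its response [2]. The inference is reliable only if the plant settles faster than it is probed. Since a large disturbance can make the settling time arbitrarily long, it is natural to ask whether one tuning can recover from every initial condition.

For general nonlinear plants, the standard guarantees are local [3] or semi-global and practical [4]. This includes sampled-data schemes [5,6], event-triggered schemes [7] and hybrid set-seeking systems [8]. The recent design in [9] admits unstable plants and is regional. Uniform global bounds are known for static maps [10]. For dynamic plants, Haring and Johansen [11] obtain global convergence through time-varying parameters, assuming exponential stability and global growth bounds. Sliding-mode designs with norm observers give global convergence for structured single-input plants [12].

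Abdelgalil and Poveda [1] introduced PRLIs, which supply gradient estimates to a discrete-time optimization scheme. For static costs with Lipschitz gradients and input-to-state stable (ISS) schemes, they prove UGAS of a compact set [1, Theorems 3.5 and 3.8]. For dynamic plants, they confine the state to a compact set and prove semi-global practical stability as the plant's time constant $\varepsilon$ tends to zero [1, Theorem 5.1]. Two issues stand in the way of a global theorem. First, their algorithm can diverge for every $\varepsilon>0$, even with a first-order linear plant (Proposition 3.1). Second, the required waiting time depends on the plant state, which is not measured.

We address both issues by adding two scalar states to the controller. The results are as follows.

1. For detectable plants and each fixed $\varepsilon$, every sufficiently slow schedule renders a compact set near the optimum UGAS (Theorem 5.1). The controller is time-invariant and well-posed. The ISS and Lipschitz-gradient hypotheses of [1] are not needed.
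2. For a large class of exponentially stable plants, a plant-independent schedule works for all small $\varepsilon$ (Corollary 5.3).
3. Under hypotheses weaker than those of [1, Theorem 5.1], a variant converges exactly from every initial condition (Theorem 5.4).
4. The first result adds a detectability hypothesis to those of [1], and its schedule depends on bounds for the plant. Neither feature can be removed (Theorem 6.3).

To our knowledge, Theorem 5.1 is the first UGAS result for ES with nonlinear plants of this generality.

The resetting integrator and its modular use come from [1]. State-dependent sampling periods appear in [14], and adaptive dither frequencies in [13]. Our detectability notion, and the idea of bounding an unmeasured state through past outputs, come from the theory of input-output-to-state stability [15]. Proposition 3.3 adapts the classical analysis of slowly varying systems [19]. The fragility used in Section 6 is related to the example in [16].

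Section 2 collects preliminaries, and Section 3 presents the algorithm. Section 4 treats the optimization schemes. Section 5 contains the stability theorems, Section 6 the examples, and Section 7 the conclusions.

## 2 Notation, Definitions, and Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $|x|_{\mathcal A}$ for the distance from $x$ to $\mathcal A$. Also, $(x)_+=\max\{x,0\}$ and $\operatorname{sat}(x)=\max\{-1,\min\{x,1\}\}$. A function $\beta(r,s)\ge0$ is of class $\mathcal{KL}$ if it is nondecreasing in $r$, nonincreasing in $s$, and tends to zero as $r\to0^+$ and as $s\to\infty$.

### 2.2 Hybrid Dynamical Systems

We use hybrid dynamical systems (HDS) $\mathcal H=(C,F,D,G)$ in the sense of [17]. Their solutions are indexed by the time $t$ and the jump count $j$. We call $\mathcal H$ *well-posed* if it satisfies the basic conditions of [17, Assumption 6.5]. A compact set $\mathcal A$ is *UGAS* if, for some $\beta\in\mathcal{KL}$, all solutions obey
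$$|\xi(t,j)|_{\mathcal A}\le\beta(|\xi(0,0)|_{\mathcal A},t+j).$$
The set $\Omega(\mathcal K)$ consists of the limits of sequences $\xi_i(t_i,j_i)$ with $\xi_i(0,0)\in\mathcal K$ and $t_i+j_i\to\infty$.

The following is a standard consequence of [17, Corollary 7.7 and Theorem 7.12].

**Lemma 2.1.** *Let $\mathcal H$ be well-posed with complete maximal solutions, and let $\mathcal B$ be compact. Suppose that the solutions from each compact set are uniformly bounded and lie in $\mathcal B$ once $t+j$ exceeds a number depending only on that set. Then $\Omega(\mathcal B+\mathbb B)$ is nonempty, compact and UGAS.*

### 2.3 Detectable Plants

The plant is
$$\varepsilon\dot\theta=f(\theta,u),\qquad y=\psi(\theta,u),\qquad \theta\in\mathbb R^l,\ u\in\mathbb R^n,\ y\in\mathbb R. \tag{1}$$
We call $s=t/\varepsilon$ the *plant time*, and primes denote derivatives with respect to $s$.

**Assumption 1.** The map $f$ is locally Lipschitz, $\psi$ is continuous, and solutions exist for all time under locally bounded measurable inputs. There is a continuous map $\chi$ such that $\chi(u)$ is a globally asymptotically stable equilibrium for each constant $u$. The cost $\phi(u):=\psi(\chi(u),u)$ is $\mathcal C^1$.

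This is implied by [1, Assumption 4], in which $f$ is Lipschitz. We use two classical consequences.

- **(F1)** The states reachable in bounded time, from a bounded set and with uniformly bounded inputs, form a bounded set [18, Proposition 5.1].
- **(F2)** For every $u_0$ and $\nu>0$ there is $\mu>0$ such that $|\theta(0)-\chi(u_0)|\le\mu$ and $\sup|u-u_0|\le\mu$ imply $|\theta(s)-\chi(u_0)|\le\nu$ for all $s\ge0$. This is total stability [19, Theorem 4.16 and Lemma 9.3].

**Assumption 2 (Detectability).** There are $\beta_o\in\mathcal{KL}$ and a nondecreasing function $\gamma_o\ge0$ such that all solutions of (1) satisfy
$$|\theta(s)|\le\beta_o(|\theta(0)|,s)+\gamma_o\Big(\operatorname*{ess\,sup}_{[0,s]}\max\{|u|,|y|\}\Big). \tag{2}$$

Since $\gamma_o(0)>0$ is allowed, (2) restricts only large states. It holds for every ISS plant. It also holds, whatever the dynamics, if $|\psi(\theta,u)|\to\infty$ as $|\theta|\to\infty$, uniformly for bounded $u$.

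### 2.4 Exciting Pairs

**Definition 2.2.** Continuous maps $v,w:[0,1]\to\mathbb R^n$ form an *exciting pair* if $\int_0^1w\,d\tau=0$ and $\int_0^1wv^\top d\tau=I$. The pair has *hold time* $\tau_h>0$ if, whenever $w(\tau)\ne0$ or $\tau=1$, we have $\tau\ge\tau_h$ and $v$ is constant on $[\tau-\tau_h,\tau]$.

The signals of [1] are the pairs with $w=v$. A hold time is needed only in Corollary 5.3. To obtain one, divide $[0,1]$ into $2n$ equal slots, one for each signed coordinate vector $\pm e_i$. Let $v$ move to $\pm e_i$ in the first third of the slot and then stay there. Let $w$ be $\pm e_i/2$ times a bump of unit integral supported in the last third. Then $\tau_h=1/(6n)$.

Fix an exciting pair, let $M$ bound $|v|$ and $|w|$, and set
$$\Phi_a(u):=a^{-1}\int_0^1\phi(u+av(\tau))\,w(\tau)\,d\tau .$$
As in [1, Proposition 3.1], the identity $\phi(u+av)=\phi(u)+a\int_0^1v^\top\nabla\phi(u+\lambda av)\,d\lambda$ gives
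$$|\Phi_a(u)-\nabla\phi(u)|\le M^2\max_{|\tilde u-u|\le aM}|\nabla\phi(\tilde u)-\nabla\phi(u)|. \tag{3}$$

## 3 Algorithm Description

We want to run an iterative scheme with state $\eta\in\mathbb R^m$,
$$\eta^+=g\big(\eta,\nabla\phi(h(\eta))\big), \tag{4}$$
without access to $\nabla\phi$.

### 3.1 Scheduled PRLIs: The Main Idea

The algorithm of [1] applies $u=h(\eta)+av(\tau)$ for one unit of time while integrating $\dot p=y\,v(\tau)$. It then sets $\eta^+=g(\eta,p/a)$ and resets $p$ and $\tau$. A fixed period is not enough for global stability.

**Proposition 3.1.** *Let $\varepsilon\dot\theta=u-\theta$, $y=\theta^2/2$, $v=\sqrt2\sin(2\pi\tau)$, $h(\eta)=\eta$ and $\eta^+=\eta-\gamma p/a$. For all $\varepsilon,a,\gamma>0$, the algorithm of [1] has unbounded solutions.*

**Proof.** Start a period with $\eta$ large and positive and $|\theta|\le\eta^{2/3}$. Then $\theta(\tau)=(1-e^{-\tau/\varepsilon})\eta+O(\eta^{2/3})$, so the period ends with
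$$p=-c\eta^2+O(\eta^{5/3}),\qquad c:=-\tfrac12\int_0^1(1-e^{-\tau/\varepsilon})^2v(\tau)\,d\tau .$$
The squared factor is increasing, and $v(\tau+\frac12)=-v(\tau)<0$ on $(0,\frac12)$. Hence $c>0$. For all sufficiently large $\eta$ we get $\eta^+\ge\gamma c\eta^2/(2a)\ge2\eta$ and $|\theta^+|\le2\eta\le(\eta^+)^{2/3}$. The argument can therefore be repeated indefinitely. ∎

Each step creates a transient that corrupts the next estimate, so the period should grow with the size of the state. We substitute a measurable quantity $r$ for this size. The number $r$ need not bound $\theta$ initially. We will show that a fixed function of $r$ bounds $\theta$ after finitely many resets, and at every reset thereafter.

### 3.2 Formulation as Hybrid Systems

The design uses two continuous *schedules* on $\mathbb R_{\ge0}$: a nonincreasing amplitude $a(r)>0$ and a period $T(r)\ge\varepsilon$. The closed loop $\mathcal H_\varepsilon$ has state $\xi=(\eta,p,\tau,q,r,\theta)$, with $p\in\mathbb R^n$, $\tau\in[0,1]$ and $q,r\ge0$. Its input and output are
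$$u=h(\eta)+a(r)v(\tau),\qquad y=\psi(\theta,u).$$
On $C=\{|y|\le q\}$ it flows according to
$$\dot p=\frac{y\,w(\tau)}{T(r)},\qquad\dot\tau=\frac1{T(r)},\qquad\varepsilon\dot\theta=f(\theta,u). \tag{5a}$$
On $D_1=\{|y|\le q,\ \tau=1\}$ it performs an *update*:
$$\eta^+=g\big(\eta,p/a(r)\big),\qquad r^+=q+|\eta|+|\eta^+|,\qquad(p,\tau,q)^+=0. \tag{5b}$$
On $D_2=\{|y|\ge q\}$ it records an output peak:
$$q^+=|y|+1. \tag{5c}$$
Components not listed are unchanged, and either jump is allowed on $D_1\cap D_2$. For continuous $g$ and $h$, this HDS is well-posed. No state is confined to a compact set, apart from the timer.

**Lemma 3.2.** *Let Assumption 1 hold and let $g,h$ be continuous. Every maximal solution has infinitely many updates and is defined for all $t\ge0$. For each compact $\mathcal K$ and each $k$, the state and the hybrid time $t+j$ are uniformly bounded, up to the $k$-th update, over all solutions from $\mathcal K$.*

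**Proof.** Outside $D_1\cup D_2$ we have $|y|<q$ and $\tau<1$, so flow is possible. Until the next update, $\eta$ and $r$ are constant and at most $T(r)$ units of time elapse. By (F1), $\theta$, $y$ and $p$ stay bounded during this time, say $|y|\le Y$. Each jump (5c) requires $q\le Y$ and raises $q$ by at least one, so at most $Y+1$ of them occur. Hence another update takes place.

These bounds are uniform on compact sets and (5b) is continuous, so induction on $k$ gives the second claim. Finally, consecutive updates are at least $\varepsilon$ apart. ∎

Let $\eta_k,r_k,\theta_k$ be the values just after the $k$-th update, let $u_k^-$ be the input just before it, and let $\eta_0$ be the initial value of $\eta$. *Cycle $k$* runs from update $k$ to update $k+1$, and lasts $T(r_k)/\varepsilon\ge1$ units of plant time. It ends with $q$ between the peak of $|y|$ and that peak plus one. Therefore, for $k\ge1$,
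$$\max\{|\eta_{k-1}|,|\eta_k|\}\le r_k,\qquad\max_{\text{cycle }k}|y|\le r_{k+1}. \tag{6}$$

### 3.3 Scheduled PRLIs as Gradient Oracles

Define
$$U(R):=h(R\mathbb B)+a(0)M\mathbb B,\qquad\Lambda(R):=\max_{u\in U(R)}\max\{R,|u|,|\chi(u)|\}.$$
A *cycle of size $R$ and length $S$* is a solution of $\theta'=f(\theta,u)$ on $[0,S]$ with
$$u(s)=h(\eta)+av(s/S),\qquad|\theta(0)|\le R,\quad|\eta|\le R,\quad0<a\le a(0).$$
It produces $p=\int_0^1y(S\tau)w(\tau)\,d\tau$.

**Proposition 3.3.** *Let Assumption 1 hold and let $h$ be continuous. There are a nondecreasing function $B(R)\ge R$ and a function $S^*(R,\nu)\ge1$, nondecreasing in $R$ and nonincreasing in $\nu>0$, such that every cycle of size $R$ satisfies:*

1. *$|\theta(s)|\le B(R)$ on $[0,S]$, whatever the length $S$;*
2. *if $S\ge S^*(R,\nu)$, then $|\theta(S)-\chi(u(S))|\le\nu$ and $|p-a\Phi_a(h(\eta))|\le\nu$.*

**Proof.** Put $U=U(R)$ and $R'=1+\Lambda(R)$, and let $\nu\in(0,1]$.

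*Constant inputs.* Fix $(\theta_0,u_0)\in R'\mathbb B\times U$. By (F2) and continuity of $\chi$, there is $\mu>0$ with the following property. Under a constant input $u$ with $|u-u_0|\le\mu$, a solution that comes within $\mu$ of $\chi(u_0)$ stays within $\nu/3$ of $\chi(u)$ afterwards.

The solution for $(\theta_0,u_0)$ comes within $\mu/2$ of $\chi(u_0)$. At that same time, the solutions for nearby pairs are within $\mu$. By compactness there is $L$ such that all constant-input solutions with data in $R'\mathbb B\times U$ satisfy $|\theta(s)-\chi(u)|\le\nu/3$ for $s\ge L$. Taking $\nu=1$ and using (F1), we see that these solutions are bounded by a constant $B_0\ge R'$ depending only on $R$.

*Slow inputs.* Consider a window of length at most $2L$ that starts with $|\theta|\le R'$, and let $u_0$ be the input at its start. Apply Grönwall's inequality on $(B_0+1)\mathbb B\times U$. If the input stays close enough to $u_0$, then $\theta$ stays within $\nu/3$ of the solution with constant input $u_0$, and $|\chi(u)-\chi(u_0)|\le\nu/3$.

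Since $v$ is uniformly continuous, there is $S_1(R,\nu)\ge L$ such that, for $S\ge S_1$, the input is this close on every window $[iL,(i+2)L]\cap[0,S]$. If $|\theta(iL)|\le R'$, we obtain $|\theta|\le B_0+1$ on the window and $|\theta-\chi(u)|\le\nu$ on its part beyond $(i+1)L$. In particular, $|\theta((i+1)L)|\le R'$ if $(i+1)L\le S$. By induction,
$$|\theta|\le B_0+1\ \text{ on }[0,S],\qquad|\theta-\chi(u)|\le\nu\ \text{ on }[L,S].$$

This proves item 1 for $S\ge S_1(R,1)$, and (F1) covers shorter cycles. Let $Y$ be the maximum of $|\psi|$ on $(B_0+1)\mathbb B\times U$, and let $\omega_\psi$ be its modulus of continuity there. Then
$$|p-a\Phi_a(h(\eta))|\le M\big(2YL/S+\omega_\psi(\nu)\big).$$
Taking first $\nu$ small and then $S$ large proves item 2. The monotonicity follows by choosing $B$ minimal and $S^*$ equal to one plus the infimum of the valid thresholds. ∎

## 4 Robustness of Discrete-Time Optimization Schemes

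**Assumption 3.** The maps $g$ and $h$ are continuous, and a compact set $\mathcal A_d$ is UGAS for (4).

This holds for gradient descent, the heavy ball method and projected gradient descent under the conditions of [1, Section 4].

**Definition 4.1.** The amplitude $a(\cdot)$ is *$\delta$-admissible* if there are a nonincreasing *margin* $\sigma(\cdot)>0$ and $\beta_d\in\mathcal{KL}$ such that all sequences with
$$\eta_{k+1}=g\big(\eta_k,\Phi_{a(r_k)}(h(\eta_k))+e_k\big),\qquad r_k\ge|\eta_k|,\qquad|e_k|\le\sigma(r_k) \tag{7}$$
satisfy $|\eta_k|_{\mathcal A_d}\le\beta_d(|\eta_0|_{\mathcal A_d},k)+\delta$.

**Proposition 4.2.** *Let $\phi$ be $\mathcal C^1$ and let Assumption 3 hold.*

1. *Suppose that $\nabla\phi$ is $L_\phi$-Lipschitz and that (4) is ISS with respect to $\mathcal A_d$, with gain $\alpha\in\mathcal K_\infty$ from additive gradient errors. Then a constant amplitude $a$ is $\delta$-admissible, with a constant margin, for every $\delta>\alpha(M^3L_\phi a)$.*
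2. *In general, for each $\delta>0$ there is a nonincreasing $a^*>0$ with $a^*(r)\to0$ such that every amplitude $a\le a^*$ is $\delta$-admissible. The margin can be chosen so that $r_k\ge k$ in (7) implies $|\eta_k|_{\mathcal A_d}\to0$, uniformly for bounded $\eta_0$.*

**Proof.** For item 1, use (3) and choose $\sigma$ with $\alpha(M^3L_\phi a+\sigma)\le\delta$.

For item 2, let $G_0$ be the map in (4). By Sontag's lemma on $\mathcal{KL}$ estimates [20, Proposition 7], there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ with $\alpha_1(|G_0^k(\eta)|_{\mathcal A_d})\le4^{-k}\alpha_2(|\eta|_{\mathcal A_d})$. Use the standard converse Lyapunov function
$$V(\eta):=\sup_{k\ge0}2^k\alpha_1(|G_0^k(\eta)|_{\mathcal A_d}).$$
It is continuous, because the terms tend to zero locally uniformly. It lies between $\alpha_1(|\eta|_{\mathcal A_d})$ and $\alpha_2(|\eta|_{\mathcal A_d})$, and $V\circ G_0\le V/2$.

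Put $c=\alpha_1(\delta)/4$. Uniform continuity on balls gives a nonincreasing $\sigma>0$ such that
$$V\big(g(\eta,\nabla\phi(h(\eta))+e)\big)\le\tfrac12V(\eta)+\frac c{1+r}\qquad\text{for }|\eta|\le r,\ |e|\le2\sigma(r).$$
By (3), choose $a^*$ so that $|\Phi_a(h(\eta))-\nabla\phi(h(\eta))|\le\sigma(r)$ for $|\eta|\le r$ and $a\le a^*(r)$. Along (7) we then have
$$V(\eta_{k+1})\le\tfrac12V(\eta_k)+\frac c{1+r_k}.$$
Hence $V(\eta_k)\le\max\{2^{1-k}V(\eta_0),4c\}$, which gives admissibility. If $r_k\ge k$, the same recursion gives $V(\eta_k)\to0$ uniformly for bounded $\eta_0$. ∎

## 5 Interconnections with Dynamic Plants

### 5.1 Uniform Global Asymptotic Stability

Given a $\delta$-admissible amplitude with margin $\sigma$, define the nondecreasing functions
$$\Gamma(r):=1+\Lambda(r)+\gamma_o(\Lambda(r+1)),\qquad T^*(r):=S^*\big(\Gamma(r),\min\{1,\delta,a(r)\sigma(r)\}\big). \tag{8}$$
They do not involve $\varepsilon$, $\beta_o$ or the initial condition.

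**Theorem 5.1.** *Let Assumptions 1–3 hold, and let $a(\cdot)$ be $\delta$-admissible. For every $\varepsilon>0$ and every continuous schedule $T\ge\varepsilon T^*$, there is a compact set $\mathcal A$ that is UGAS for $\mathcal H_\varepsilon$, and*
$$|\eta|_{\mathcal A_d}\le\delta\quad\text{on }\mathcal A.$$
*Suppose also that $h(\mathcal A_d)=\{u^\star\}$. Then for each $\kappa>0$ there is $\delta_0>0$ such that $\delta,a(0)\le\delta_0$ implies*
$$|u-u^\star|+|\theta-\chi(u^\star)|\le\kappa\quad\text{on }\mathcal A.$$

**Proof.** Call cycle $k\ge1$ *covered* if $|\theta_k|\le\Gamma(r_k)$.

*Step 1: a covered cycle is followed by a covered cycle.* Since $|\eta_k|\le r_k\le\Gamma(r_k)$, a covered cycle has size $\Gamma(r_k)$. Its length is at least $T^*(r_k)$. By Proposition 3.3, the update that ends it obeys (7), and
$$|\theta_{k+1}-\chi(u_{k+1}^-)|\le\min\{1,\delta\}. \tag{9}$$
Together with (6), this gives
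$$|\theta_{k+1}|\le1+\Lambda(|\eta_k|)\le1+\Lambda(r_{k+1})\le\Gamma(r_{k+1}). \tag{10}$$

*Step 2: a covered cycle occurs after a uniformly bounded number of updates.* By (6), both $|u|$ and $|y|$ are at most $\Lambda(r_{\ell+1})$ on cycle $\ell$. Each cycle lasts at least one unit of plant time. Thus (2) yields, for $1\le i<k$,
$$|\theta_k|\le\beta_o(|\theta_i|,k-i)+\gamma_o\Big(\Lambda\big(\max_{i<\ell\le k}r_\ell\big)\Big). \tag{11}$$

Fix a compact set $\mathcal K$ of initial conditions. By Lemma 3.2, there is $R_0>0$ with $|\theta_1|,r_1\le R_0$ for all solutions from $\mathcal K$. Set
$$R_1:=\max\{R_0,\beta_o(R_0,0)\},\qquad R_2:=R_1+\gamma_o(\Lambda(R_1)).$$
Choose an integer $N\ge1$ with $\beta_o(R_2,N)\le1$, and put $k_*:=N(\lceil R_1\rceil+1)$. Suppose that none of the cycles $1,\dots,k_*$ is covered.

We first claim that $r_k\le R_1$ for all $k\le k_*$. Otherwise, let $k$ be the first index with $r_k>R_1$. Then $k\ge2$, and (11) with $i=1$ gives
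$$|\theta_k|\le R_1+\gamma_o(\Lambda(r_k))\le\Gamma(r_k).$$
So cycle $k$ would be covered, which proves the claim. Using (11) again, $|\theta_k|\le R_2$ for all $k\le k_*$.

Now let $N<k\le k_*$. Taking $i=k-N$ in (11) gives
$$|\theta_k|\le1+\gamma_o\Big(\Lambda\big(\max_{k-N<\ell\le k}r_\ell\big)\Big).$$
Since $|\theta_k|>\Gamma(r_k)$, there is an index $\ell$ with $k-N<\ell<k$ and $r_\ell>r_k+1$. Starting from $k_*$, we can apply this observation $\lceil R_1\rceil$ times in succession. We reach an index $\ell$ with $r_\ell>R_1$, contradicting the claim. By Step 1, every cycle $k\ge k_*$ is therefore covered.

*Step 3: uniform bounds.* By admissibility,
$$|\eta_k|_{\mathcal A_d}\le\beta_d(|\eta_{k_*}|_{\mathcal A_d},k-k_*)+\delta,\qquad k\ge k_*, \tag{12}$$
and $\eta_{k_*}$ is uniformly bounded by Lemma 3.2.

Suppose that $|\eta_k|\le R$ for all $k\ge k_0$, where $k_0\ge k_*$. By (10) and Proposition 3.3, $|\theta|\le B(1+\Lambda(R))$ throughout every cycle $k>k_0$. This bounds $y$, $p$ and $q$ on those cycles, and then $r_k$ for $k\ge k_0+2$. So, from update $k_0+2$ on, $\xi$ lies in a compact set depending only on $R$.

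Take first $k_0=k_*$. With Lemma 3.2, this shows that the solutions from $\mathcal K$ are uniformly bounded. Next take $R=\max_{\eta\in\mathcal A_d}|\eta|+2\delta$, and use (12) to choose $k_0$ depending only on $\mathcal K$. The resulting compact set $\mathcal B$ is independent of $\mathcal K$. By Lemma 3.2, it contains the solutions after a uniform hybrid time. Lemma 2.1 now shows that $\mathcal A:=\Omega(\mathcal B+\mathbb B)$ is UGAS.

*Step 4: location of $\mathcal A$.* Along any sequence defining a point of $\mathcal A$, the cycle index tends to infinity, by Lemma 3.2. Hence (12) gives $|\eta|_{\mathcal A_d}\le\delta$ on $\mathcal A$.

For the last claim, let $\mu\le\kappa/2$ be given by (F2) for $u_0=u^\star$ and $\nu=\kappa/2$. On all sufficiently late cycles, $|\eta_k|_{\mathcal A_d}\le2\delta$. If $\delta_0$ is small, continuity of $h$ and $\chi$ together with (9) gives $|u-u^\star|\le\mu$ on these cycles and $|\theta_{k+1}-\chi(u^\star)|\le\mu$. By (F2), $|\theta-\chi(u^\star)|\le\kappa/2$ from then on. ∎

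**Remark 5.2.** For a static cost ($l=0$) we may take $S^*\equiv1$, so the period can be constant. Proposition 4.2(1) then recovers the accuracy of [1, Theorem 3.8], while Proposition 4.2(2) removes its ISS and Lipschitz hypotheses.

In the proof, $T(r)\ge\varepsilon T^*(r)$ was used only at the values $r_k$ of covered cycles. Elsewhere, $T(r)\ge\varepsilon$ suffices. By considering the state just before update $k$, we see that these values belong to
$$\mathcal R:=\{r:\ |\psi(\theta,u)|\le r\ \text{ for some }\theta\in\Gamma(r)\mathbb B,\ u\in U(r)\}.$$

### 5.2 A Plant-Independent Schedule

For the following class, the schedule can be fixed in advance. Only $\varepsilon$ has to be small, as in [1], but its threshold no longer depends on the initial condition.

**Corollary 5.3.** *Let Assumptions 1 and 3 hold with $f$ globally $L_f$-Lipschitz and $\psi\in\mathcal C^1$. Suppose that, for some positive constants,*
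$$|\theta(s)-\chi(u)|\le ce^{-\lambda s}|\theta(0)-\chi(u)|\quad\text{for all constant }u,$$
$$|\nabla\psi(\theta,u)|\le K_\psi(1+|\theta|+|u|)^d .$$
*Let $|h(\eta)|\le|\eta|$, let the constants $a,\delta,\sigma$ be as in Proposition 4.2(1), and let $(v,w)$ have hold time $\tau_h$. Take*
$$T(r)=1+\log(1+r).$$
*Then the conclusions of Theorem 5.1 hold for all $\varepsilon$ in some interval $(0,\varepsilon^*]$.*

*If $\nabla\psi$ is $L_\psi$-Lipschitz and $\psi\ge\psi_{\min}$, then $\varepsilon^*$ depends only on $L_f,c,\lambda,L_\psi,\psi_{\min},M,\tau_h,a,\delta,\sigma$. In particular, it does not depend on the location of the optimizer.*

**Proof.** Translate $\theta$ so that $\chi(0)=0$, adjusting $K_\psi$ accordingly. Below, $C$ denotes constants that do not depend on $K_\psi$.

Choose $L>0$ with $ce^{-\lambda L}\le\frac12$. By Grönwall's inequality, on an interval of length $L$ a solution differs from the zero-input solution by at most $(e^{L_fL}-1)\sup|u|$. Iterating gives
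$$|\theta(s)|\le C2^{-s/L}|\theta(0)|+C\sup|u|.$$
Hence Assumption 2 holds with linear $\gamma_o$. Moreover, $|\chi(u)|\le C|u|$ and $\Gamma(r)\le C(1+r)$. On a cycle of size $R\ge1$, the quantities $\theta$, $u$ and $\chi(u)$ are bounded by $CR$.

If $w(\tau)\ne0$ or $\tau=1$, the input has been constant for $\tau_hS$ units of plant time. At such instants,
$$|\theta-\chi(u)|\le CRe^{-\lambda\tau_hS},\qquad|y-\phi(u)|\le CK_\psi R^{d+1}e^{-\lambda\tau_hS}.$$
So $S^*(R,\nu)=C\big(1+\log((1+K_\psi)R/\nu)\big)$ is a valid threshold for $R\ge1$ and $\nu\le1$. It follows that
$$T^*(r)\le C\big(1+\log(1+K_\psi)+\log(1+r)\big),$$
which proves the first claim.

For the second, take $d=1$ and $K_\psi=L_\psi+|\nabla\psi(0,0)|$. The descent lemma gives $|\nabla\psi|^2\le2L_\psi(\psi-\psi_{\min})$. If $r\in\mathcal R$, then $\psi\le r$ at some point of norm at most $C(1+r)$. Hence $K_\psi\le C(1+r)$, and $T^*(r)\le C(1+\log(1+r))$ on $\mathcal R$. Remark 5.2 completes the proof. ∎

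For instance, take the plant of [1, Example 3] with gradient descent. One controller and one $\varepsilon^*$ give UGAS for every $u^\star\in\mathbb R^3$. The corollary also covers the plant and scheme of Proposition 3.1 when $0<\gamma<2$.

### 5.3 Plants without Detectability

Without Assumption 2, we let $r$ grow. Let $\mathcal H'_\varepsilon$ be $\mathcal H_\varepsilon$ with the update of $r$ replaced by
$$r^+=r+1+|\eta^+|.$$
Lemma 3.2 holds with the same proof.

**Theorem 5.4.** *Let Assumptions 1 and 3 hold with $h(\mathcal A_d)=\{u^\star\}$, and let $a\le a^*$ as in Proposition 4.2(2). There is a nondecreasing function $T^\dagger$ with the following property. For every $\varepsilon>0$ and every continuous $T\ge\varepsilon T^\dagger$, the solutions of $\mathcal H'_\varepsilon$ from any compact set have uniformly bounded $(\eta,\theta)$, and*
$$|\eta|_{\mathcal A_d}+|u-u^\star|+|\theta-\chi(u^\star)|\to0$$
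*uniformly as $t+j\to\infty$.*

**Proof.** Write $B^i$ for the $i$-fold composition of $B$, and set
$$T^\dagger(r):=S^*\Big(B^{\lfloor r\rfloor}(r),\ \min\big\{\tfrac1{1+r},\,a(r)\sigma(r)\big\}\Big).$$
We have $r_k\ge k$, and $r_k\ge|\eta_i|$ for $1\le i\le k$.

Let the integer $k_*\ge1$ bound $|\theta_1|$ over the given solutions, and let $k\ge k_*$. Then $|\theta_1|\le r_k$. Item 1 of Proposition 3.3 holds for all cycle lengths, so induction gives $|\theta_i|\le B^{i-1}(r_k)$ for $i\le k$. Thus cycle $k$ has size $B^{\lfloor r_k\rfloor}(r_k)$.

By item 2 of that proposition, (7) holds for all $k\ge k_*$, and
$$|\theta_{k+1}-\chi(u_{k+1}^-)|\le\frac1{1+k}.$$
Proposition 4.2(2) gives uniform boundedness of $\eta_k$ and uniform convergence to $\mathcal A_d$. Since $a(r_k)\le a^*(k)\to0$, we get $u\to u^\star$, and then $\theta_k\to\chi(u^\star)$. Item 1 of Proposition 3.3 bounds $\theta$ between updates, and (F2) gives convergence between updates. Lemma 3.2 converts uniformity in $k$ into uniformity in $t+j$. ∎

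The theorem applies in all three cases of [1, Theorem 5.1], with no further hypothesis. It does not assert UGAS of a compact set, since $r\to\infty$. The next section shows that some such loss is unavoidable.

## 6 Examples: Limits of Global Stability

Let $n=1$. A *hybrid controller* has a finite-dimensional state $x_c$ and data that depend on $(x_c,y)$ and satisfy the basic conditions. Its output $u$ is a continuous function of $x_c$ and changes at most once at each instant $t$. The last condition prevents it from testing several inputs in zero time.

**Definition 6.1.** A hybrid controller *seeks parabolas* if the following holds for all $|c|\le3$ and $|d|\le4$. Its feedback loop with $y=(u-c)^2+d$ has solutions, and each maximal solution is bounded, is defined for all $t\ge0$, and satisfies $\limsup|u-c|<1$.

This requirement excludes controllers that simply store the optimizer. The controllers in [1] and in (5) meet it when they use gradient descent with step size in $(0,1)$ and a small amplitude. Any controller that meets it must keep moving the input.

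**Lemma 6.2.** *Let a controller seek parabolas. Consider a maximal solution of its loop with $y=u^2$, and let $\varepsilon\dot x=u-x$. Then there are $t_0,L,b>0$ such that*
$$\int_t^{t+L}\min\{|u-x|,1\}\,dt'\ge b\qquad\text{for all }t\ge t_0 .$$

**Proof.** Eventually $|u|\le1$ and $|x|\le2$, so that $|u-x|\le3\min\{|u-x|,1\}$. If the claim fails, there are $t_i\to\infty$ with $\int_{t_i}^{t_i+i}|u-x|\le i^{-2}$. On these intervals $|x-x(t_i)|\le1/(\varepsilon i^2)$. Along a subsequence, $x(t_i)\to\bar u\in[-1,1]$, and $u(t_i+\cdot)\to\bar u$ in $L^1$ on bounded intervals.

The shifted controller solutions are uniformly bounded and complete. By [17, Theorems 6.1 and 6.8], a subsequence converges graphically to a complete solution of the same loop. By Definition 6.1, the limit is defined for all $t\ge0$.

Graphical convergence is pointwise in the interior of each flow interval of the limit. Fatou's lemma therefore gives $u=\bar u$ on these intervals. Since $u$ changes at most once per instant, $u=\bar u$ for all $t>0$.

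A tail of this solution also solves the loop with $c=\bar u+2$ and $d=\bar u^2-4$, because the output is the same. There $|u-c|=2$ forever, which contradicts Definition 6.1. ∎

**Theorem 6.3.** *Each of the following plants can be chosen to satisfy [1, Assumption 4], with $f$ globally Lipschitz, $\psi$ smooth and $\phi(u)=u^2$.*

1. *There is a plant for which, for every $\varepsilon>0$, every controller that seeks parabolas yields an unbounded solution.*
2. *Given controllers $\Sigma_1,\Sigma_2,\dots$ that seek parabolas, and numbers $\varepsilon_i>0$, there is a plant satisfying Assumption 2 with the following property. For every $i$, its loop with $\Sigma_i$ at $\varepsilon=\varepsilon_i$ has a maximal solution that is unbounded or is not defined for all $t\ge0$.*

**Proof of item 1.** Take
$$x'=u-x,\qquad z'=-\frac z{1+z^2}+|u-x|,\qquad y=u^2 .$$
For constant $u$, the function $W=|z|+2|x-u|$ satisfies $W'\le-|z|/(1+z^2)-|x-u|$ almost everywhere. Hence $\chi(u)=(u,0)$ is globally asymptotically stable.

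The controller evolves as in Lemma 6.2, independently of $z$. After $t_0$, the forcing adds at least $b/\varepsilon$ to $z$ in each window of length $L$. While $z\ge2L/b$, the other term removes at most $b/(2\varepsilon)$ per window. Taking $z(0)$ large ensures $z(t_0)\ge2L/b+b/\varepsilon$, and then $z\to\infty$. ∎

**Proof of item 2.** Rescaling time in each $\Sigma_i$ preserves Definition 6.1, so we may assume $\varepsilon_i=1$. The plant will emit output pulses, timed by a clock $z$ that runs as long as the input keeps moving.

*The pulses.* Fix a smooth $\vartheta\ge0$ supported in $[0,1]$ with $\vartheta(\frac12)=1$. We choose times $2=z_1<z_2<\cdots$ whose gaps $d_k=z_{k+1}-z_k$ are nondecreasing and at least $2$. Set
$$P(z):=\sum_{k\ge1}k\,\vartheta(z-z_k).$$

At stage $k$, start $\Sigma_k$ at time $z_k$, together with a filter $\dot x=u-x$. Extend the solutions of $\Sigma_1,\dots,\Sigma_k$ maximally from time $z_k$, under $y=u^2+k\,\vartheta(t-z_k)$. Discard any solution that does not get past time $z_k+1$. The others solve the loop with $y=u^2$ from then on. By Lemma 6.2, we can choose $z_{k+1}$ so large that each of them satisfies
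$$\int_{z_k}^{z_{k+1}}\min\{|u-x|,1\}\,dt\ge1. \tag{13}$$
Truncate them at $z_{k+1}$ and proceed to the next stage.

*The plant.* Let $\omega$ be even and continuous. Let it equal $1/d_1$ on $[0,z_1]$ and $1/d_k$ on $[z_k,z_{k+1}-1]$, and let it be affine on the remaining intervals. Then $\omega$ is positive, Lipschitz and nonincreasing in $|z|$, and
$$\tfrac12\le\int_{z_k}^{z_{k+1}}\omega\le1. \tag{14}$$
Let $\varsigma:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. The plant has state $\theta=(x,z,\zeta)$ and equations
$$\begin{aligned}
x'&=u-x,\\
z'&=\varsigma(\zeta)-(1-\varsigma(\zeta))\operatorname{sat}(z),\\
\zeta'&=-\omega(z)\operatorname{sat}(\zeta)+\min\{|u-x|,(4-\zeta)_+\},\\
y&=u^2+P(z)+(1-\varsigma(\zeta))z^2 .
\end{aligned}$$
The vector field is globally Lipschitz. Since $|z'|\le1$, we have $\omega(z(s))\ge\omega(|z(0)|+s)$. By (14), the integral of this lower bound diverges.

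*Stability for constant inputs.* The function $W=|\zeta|+|x-u|$ satisfies $W'\le-\omega(z)\operatorname{sat}|\zeta|$. So $W$ converges, and since $x\to u$, so does $|\zeta|$. The divergence of $\int\omega(z(s))\,ds$ forces $\zeta\to0$. Thus eventually $z'=-\operatorname{sat}(z)$, and $z\to0$.

If $W(0)\le\frac12$, then both $W$ and $|z|$ are nonincreasing. Hence $\chi(u)=(u,0,0)$ is globally asymptotically stable, and $\phi(u)=u^2$.

*Detectability.* Suppose that $|u|,|y|\le R$ on $[0,s]$. Directly from the equations,
$$|x(s)|\le e^{-s}|x(0)|+R,\qquad z(s)\ge\min\{-1,z(0)+s\},$$
$$|\zeta(s)|\le4+\Big(|\zeta(0)|-\int_0^s\omega(|z(0)|+s')\,ds'\Big)_+ .$$
It remains to bound $z$ from above. Let $c_i=z_i+\frac12>2i$ and $k=\lfloor R\rfloor+1$. Since $P(c_i)=i$, the state $z$ cannot equal any $c_i$ with $i\ge k$. In particular, $z(0)<c_k$ implies $z(s)<c_k$.

If instead $z(0)>c_k$, then $1-\varsigma(\zeta)\le R/z^2\le\frac14$, so $z'\ge\frac12$. Let $\hat c(\rho)$ be the smallest $c_i$ exceeding $\rho$. Because $z$ cannot reach $\hat c(z(0))$, we have $z(s)\le\hat c(z(0))$ and $s\le2\hat c(z(0))$.

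In both cases $z(s)\le c_k+\beta(|z(0)|,s)$, where $\beta(\rho,s)$ equals $\hat c(\rho)$ if $\rho\ge2$ and $s\le2\hat c(\rho)$, and is zero otherwise. This function is of class $\mathcal{KL}$, so (2) holds.

*Failure of $\Sigma_i$.* Start the plant at time $z_i$ with $z=z_i$, $\zeta=3$ and the filter state used above. Apply the input constructed for $\Sigma_i$. Put $z(t)=t$, and let $\zeta$ solve its equation. While $\zeta\le3$,
$$\dot\zeta\ge-\omega(t)+\min\{|u-x|,1\}.$$
Integrate from the last time at which $\zeta=3$. By (13) and (14), each complete stage contributes a nonnegative amount. There are at most two incomplete stages, and each contributes at least $-1$. Hence $\zeta\ge1$ throughout.

It follows that $\varsigma(\zeta)=1$, that $z(t)=t$ solves its equation, and that $y=u^2+P(t)$. The constructed solution is therefore a closed-loop solution. If it was never discarded, then $z\to\infty$.

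If it was discarded at stage $k$, the bound $\zeta\ge1$ holds up to $z_{k+1}$ whatever the input during that stage. The solution is then maximal for the closed loop as well, and its time $t$ does not exceed $z_k+1$. ∎

Item 1 shows that the hypotheses of [1, Theorem 5.1] alone cannot yield UGAS of a compact set for any controller that seeks parabolas. Item 2 explains why Theorem 5.1 tunes a function. Suppose that a fixed family of such controllers, indexed by finitely many parameters, were to handle each detectable plant once the parameters and $\varepsilon$ are taken successively small or large enough. Rational values would then give a countable family, which item 2 rules out.

## 7 Conclusion

We showed that a PRLI whose period is scheduled on measured signals achieves UGAS in closed loop with any detectable plant satisfying Assumption 1. This extends the global guarantee of [1] from static costs to dynamic plants, and keeps the freedom to choose the optimization scheme. A logarithmic schedule suffices for globally Lipschitz, exponentially stable plants with polynomially growing costs. Global exact convergence remains possible without detectability.

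In general, the schedule depends on bounds for the plant, and Theorem 6.3 shows that this dependence cannot be reduced to finitely many parameters that are merely taken small or large. Optimal schedules for given plant classes, and the case of noisy measurements, are left for future work.

## References

[1] M. Abdelgalil, J. I. Poveda, On persistently resetting learning integrators: A framework for model-free feedback optimization, arXiv:2503.10006 (2025). Statement numbers refer to the arXiv version.

[2] A. Scheinker, 100 years of extremum seeking: A survey, Automatica 161 (2024) 111481.

[3] M. Krstić, H.-H. Wang, Stability of extremum seeking feedback for general nonlinear dynamic systems, Automatica 36 (2000) 595–601.

[4] Y. Tan, D. Nešić, I. Mareels, On non-local stability properties of extremum seeking control, Automatica 42 (2006) 889–903.

[5] A. R. Teel, D. Popović, Solving smooth and nonsmooth multivariable extremum seeking problems by the methods of nonlinear programming, Proc. American Control Conference (2001).

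[6] S. Z. Khong, D. Nešić, Y. Tan, C. Manzie, Unified frameworks for sampled-data extremum seeking control: Global optimisation and multi-unit systems, Automatica 49 (2013) 2720–2733.

[7] J. I. Poveda, A. R. Teel, A robust event-triggered approach for fast sampled-data extremization and learning, IEEE Trans. Automat. Control 62 (2017) 4949–4964.

[8] J. I. Poveda, A. R. Teel, Hybrid set-seeking systems: Model-free feedback optimization via hybrid inclusions, arXiv:2512.15678.

[9] M. Guay, D. Dochain, Two-channel extremum seeking for nonlocal stabilization with state-input objectives, arXiv:2612.40023.

[10] M. Abdelgalil, J. I. Poveda, Initialization-free Lie-bracket extremum seeking, Systems & Control Letters 191 (2024) 105881.

[11] M. Haring, T. A. Johansen, Asymptotic stability of perturbation-based extremum-seeking control for nonlinear plants, IEEE Trans. Automat. Control 62 (2017) 2302–2317.

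[12] N. O. Aminde, T. R. Oliveira, L. Hsu, Global output-feedback extremum seeking control with source seeking experiments, arXiv:2405.15879.

[13] R. Suttner, Extremum seeking control with an adaptive dither signal, Automatica 101 (2019) 214–222.

[14] I. Karafyllis, C. Kravaris, Global stability results for systems under sampled-data control, arXiv:math/0612233.

[15] M. Krichman, E. D. Sontag, Y. Wang, Input-output-to-state stability, SIAM J. Control Optim. 39 (2001) 1874–1928.

[16] E. D. Sontag, M. Krichman, An example of a GAS system which can be destabilized by an integrable perturbation, IEEE Trans. Automat. Control 48 (2003) 1046–1049.

[17] R. Goebel, R. G. Sanfelice, A. R. Teel, Hybrid Dynamical Systems: Modeling, Stability, and Robustness, Princeton University Press, 2012.

[18] Y. Lin, E. D. Sontag, Y. Wang, A smooth converse Lyapunov theorem for robust stability, SIAM J. Control Optim. 34 (1996) 124–160.

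[19] H. K. Khalil, Nonlinear Systems, 3rd ed., Prentice Hall, 2002.

[20] E. D. Sontag, Comments on integral variants of ISS, Systems & Control Letters 34 (1998) 93–100.
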